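# A SHORT PROOF OF THE COMPLETENESS OF THE SPACE OF QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function is quasidifferentiable (q.d.) when its directional derivative at each point is a difference of two sublinear functions. Truong Xuan Duc Ha [4] introduced a $C^1$-type norm for such functions on a convex compact set $\Omega\subset R^n$. The main result of that paper, Theorem 3.3, states that the q.d. functions of finite norm form a Banach space $qC^{(1)}_\Omega$.

The proof in [4], which is the only one we know of, first constructs Banach spaces in which the derivatives converge and then recovers the limit function by integration. The purpose of this note is to give a proof that needs neither step. It uses no result of [4], and it applies to every nonempty set $\Omega\subset R^n$ if the functions are required to be bounded. On a convex compact set this requirement is automatically satisfied.

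Section 1 contains the definitions and shows, by taking upper limits, how a decomposition into sublinear functions passes to a pointwise limit.

Section 2 proves the mean value inequality that we need.

In Section 3 the theorem is deduced from these two facts, and the argument is compared with earlier work.

## 1. TOTAL D.C.H. FUNCTIONS AND Q.D. FUNCTIONS

All functions are real-valued. A function $p:R^n\to R$ is *sublinear* if it is subadditive and positively homogeneous or, equivalently, convex and positively homogeneous. Such a function is continuous, and we put $\|p\|_S=\max_{\|u\|=1}|p(u)|$.

Let $K\subset R^n$ be a nonempty cone. As in [4], "d.c.h." refers to differences of convex positively homogeneous functions.

DEFINITION 1.1. *The space $\widetilde{DCH}(K)$ of total d.c.h. functions consists of all $h:K\to R$ such that $h=p-q$ on $K$ for some sublinear $p,q:R^n\to R$. We set*

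$$\|h\|_K=\inf\{\|p\|_S+\|q\|_S\},\tag{1.1}$$

*the infimum being taken over all such pairs $p,q$.*

Representations $h=p-q$ can be added, multiplied by nonnegative numbers, and negated by exchanging $p$ and $q$. Moreover,

$$|h(u)|\le\|h\|_K\,\|u\|\qquad\forall u\in K.\tag{1.2}$$

Hence $\widetilde{DCH}(K)$ is a linear space and (1.1) is a norm on it.

Let $\Omega\subset R^n$ be nonempty. For $x\in\Omega$, let $K_x$ be the cone of those $u\in R^n$ for which the segment $[x,x+\lambda u]$ lies in $\Omega$ for some $\lambda>0$.

DEFINITION 1.2. *We call $f:\Omega\to R$ directionally differentiable on $\Omega$ if the finite limit*

$$f'(x,u)=\lim_{t\downarrow0}\frac{f(x+tu)-f(x)}{t}$$

*exists for all $x\in\Omega$ and $u\in K_x$. We call $f$ q.d. on $\Omega$ if, in addition, $f'(x,\cdot)\in\widetilde{DCH}(K_x)$ for all $x\in\Omega$.*

The following lemma takes the place of all the auxiliary completeness theorems of [4].

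LEMMA 1.1. *Let $h_k\in\widetilde{DCH}(K)$ and $\|h_k\|_K<c$ for all $k$. If $h_k\to h$ pointwise on $K$, then $h\in\widetilde{DCH}(K)$ and $\|h\|_K\le2c$.*

*Proof.* Write $h_k=p_k-q_k$ on $K$, where $p_k,q_k$ are sublinear and $|p_k(u)|,|q_k(u)|\le c\|u\|$ on $R^n$. Define

$$p(u)=\limsup_{k\to\infty}p_k(u),\qquad q(u)=\limsup_{k\to\infty}q_k(u)\qquad\forall u\in R^n.$$

Then $|p(u)|,|q(u)|\le c\|u\|$. Both functions are sublinear, because the upper limit of bounded sequences is monotone, subadditive and positively homogeneous. For $u\in K$ we have $p_k(u)=h_k(u)+q_k(u)$. Since $h_k(u)$ converges, taking upper limits gives $p(u)=h(u)+q(u)$. ∎

The point is that the sequences $p_k$ and $q_k$ need not converge, and there is no need to make them converge.

*Remark 1.1.* Quasidifferentiability on open sets is due to Demyanov and Rubinov [2], and its formulation through sublinear functions was used by Shapiro [6]. For convex $\Omega$ the cones $K_x$ are convex, and Definition 1.2 is Definition 1.5 of [4], imposed at every point. The norm (1.1) is the quotient norm (3.11) of [4]. Indeed, that norm is an infimum over the d.c.h. extensions of $h$ to $R^n$ of an infimum over their decompositions, and (1.1) merges the two infima.

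*Remark 1.2.* That upper limits preserve convexity is a standard fact, and Lemma 1.1 is a direct application of it. Complete norms on the space of differences of sublinear functions on $R^n$ appear in [4, Corollary 3.1] and in the work of Bartels and Pallaschke [1]. We do not use these results.

## 2. INCREMENTS OF DIRECTIONALLY DIFFERENTIABLE FUNCTIONS

Only one property of directional derivatives will be needed. No continuity of $f$ is assumed in it.

LEMMA 2.1. *Let $f$ be directionally differentiable on $\Omega$, with $|f'(z,u)|\le L\|u\|$ for all $z\in\Omega$ and $u\in K_z$. If $[x,y]\subset\Omega$, then*

$$|f(y)-f(x)|\le L\|y-x\|.$$

*Proof.* Put $u=y-x$, take $c>L\|u\|$, and let $\varphi(t)=f(x+tu)-ct$ for $0\le t\le1$. The cone $K_{x+tu}$ contains $u$ if $t<1$, and contains $-u$ if $t>0$. Thus $\varphi$ has finite one-sided derivatives, so it is continuous and attains its minimum on $[0,1]$.

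At every $t<1$ its right derivative $f'(x+tu,u)-c$ is negative, so the minimum is attained at $t=1$. Hence $\varphi(1)\le\varphi(0)$, that is, $f(y)-f(x)\le c$. Now let $c\downarrow L\|u\|$, and then exchange $x$ and $y$. ∎

*Remark 2.1.* This is the classical mean value inequality for one-sided derivatives, with a classical proof. In [4, Theorem 2.3] the corresponding inequality is derived from an integral representation of $f$.

## 3. THE BANACH SPACE OF Q.D. FUNCTIONS

**I.** For a q.d. function $f$ on $\Omega$ put

$$[f]=\sup_{x\in\Omega}\|f'(x,\cdot)\|_{K_x}.$$

By (1.2), Lemma 2.1 applies with $L=[f]$ whenever this number is finite.

Let $qC^{(1)}_\Omega$ be the set of bounded q.d. functions on $\Omega$ with $[f]<\infty$. Since $f'(x,\cdot)$ depends linearly on $f$, this is a linear space, normed by

$$\|f\|_{qC^{(1)}_\Omega}=\sup_{x\in\Omega}|f(x)|+[f].\tag{3.1}$$

If $\Omega$ is convex and compact, then every q.d. function with $[f]<\infty$ is Lipschitz by Lemma 2.1, hence continuous and bounded. In this case our space and norm are exactly those defined by (3.12) and (3.14) of [4]. The following statement therefore contains [4, Theorem 3.3].

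THEOREM 3.1. *For every nonempty set $\Omega\subset R^n$, the space $qC^{(1)}_\Omega$ of bounded q.d. functions with $[f]<\infty$ is complete in the norm (3.1).*

*Proof.* Let $(f_k)$ be a Cauchy sequence. By (3.1) it converges uniformly to a bounded function $f$.

Fix $x\in\Omega$, $u\in K_x$ and $\lambda>0$ with $[x,x+\lambda u]\subset\Omega$. The functions

$$D_k(0)=f_k'(x,u),\qquad D_k(t)=\frac{f_k(x+tu)-f_k(x)}{t}\quad(0<t\le\lambda)$$

are continuous at $0$. Applying Lemma 2.1 to $f_k-f_m$ for $t>0$, and (1.2) for $t=0$, we get

$$|D_k(t)-D_m(t)|\le[f_k-f_m]\,\|u\|\qquad\forall t\in[0,\lambda].$$

So $(D_k)$ converges uniformly on $[0,\lambda]$, and its limit is continuous at $0$. For $t>0$ this limit equals $(f(x+tu)-f(x))/t$. Hence $f'(x,u)$ exists and

$$f'(x,u)=\lim_{k\to\infty}f_k'(x,u).\tag{3.2}$$

Given $\varepsilon>0$, choose $N$ such that $\|f_k-f_m\|_{qC^{(1)}_\Omega}<\varepsilon$ for $k,m\ge N$. Fix $m\ge N$ and $x\in\Omega$. The functions $(f_k-f_m)'(x,\cdot)$, $k\ge N$, have norm less than $\varepsilon$ in $\widetilde{DCH}(K_x)$, and by (3.2) they converge pointwise to $(f-f_m)'(x,\cdot)$. By Lemma 1.1, the latter function belongs to $\widetilde{DCH}(K_x)$ and has norm at most $2\varepsilon$. Since $x$ is arbitrary, $f-f_m$ is q.d. on $\Omega$ and

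$$\|f-f_m\|_{qC^{(1)}_\Omega}\le\varepsilon+2\varepsilon\qquad\forall m\ge N.$$

Thus $f=f_N+(f-f_N)$ belongs to $qC^{(1)}_\Omega$, and $f_m\to f$ in this space. ∎

*Remark 3.1.* The derivation of (3.2) is the one-sided version of the textbook argument for differentiating the limit of a sequence [5, Theorem 7.17]. Frerick, Loosveldt and Wengenroth [3, Proposition 3.3] use bounds on difference quotients in the same way to study the completeness of spaces of continuously differentiable functions on compact sets. The contribution of this note is to combine that argument with Lemma 1.1.

*Remark 3.2.* The proof in [4] has three parts, and none of them is needed above.

1) The spaces $\widetilde{DCH}(K_x)$ are shown to be complete. This uses the series criterion for completeness, estimates for two series of convex functions, and the quotient by a closed subspace (Lemmas 3.1, 3.2 and Theorems 3.1, 3.2 there). Here two upper limits suffice.

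2) A function with bounded, possibly discontinuous, directional derivatives is represented as the integral of its derivative (Theorems 2.1, 2.2 there). Here it is enough that a continuous function on $[0,1]$ attains its minimum.

3) The limit function is defined by integrating along segments from a base point. The resulting formula is shown to be independent of the base point, and the integral is then differentiated (formulas (3.18)–(3.20) there). Here the limit function is simply $\lim f_k$.

**II.** We end with two consequences. The first is Theorem 3.2 of [4], which now becomes a by-product.

COROLLARY 3.1. *For every nonempty cone $K\subset R^n$, the space $\widetilde{DCH}(K)$ is complete in the norm (1.1).*

*Proof.* By (1.2), a Cauchy sequence $(h_k)$ has a pointwise limit $h$. If $\|h_k-h_m\|_K<\varepsilon$ for $k,m\ge N$, then Lemma 1.1 gives $h-h_m\in\widetilde{DCH}(K)$ and $\|h-h_m\|_K\le2\varepsilon$ for $m\ge N$. ∎

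On a general set $\Omega$ the elements of $qC^{(1)}_\Omega$ need not be continuous, since directional derivatives only involve segments contained in $\Omega$. Continuity does hold for the compact sets with Property 2.1 of [4], which are mentioned there as a possible wider setting. They are covered by the next statement, in which the cones $K_x$ need not be convex.

COROLLARY 3.2. *Let $\Omega\subset R^n$ be nonempty and compact. Suppose that each $x\in\Omega$ has a neighbourhood $U$ such that $[x,y]\subset\Omega$ for all $y\in U\cap\Omega$. Then all q.d. functions on $\Omega$ with $[f]<\infty$ are continuous, and they form a Banach space with the norm (3.1).*

*Proof.* Lemma 2.1 gives $|f(y)-f(x)|\le[f]\,\|y-x\|$ for $y\in U\cap\Omega$. Hence $f$ is continuous, and it is bounded because $\Omega$ is compact. Theorem 3.1 now applies. ∎

## REFERENCES

1. S. G. Bartels, D. Pallaschke. *Some remarks on the space of differences of sublinear functions.* Applicationes Mathematicae 22 (1994), 419–426.
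2. V. F. Demyanov, A. M. Rubinov. *On quasidifferentiable mappings.* Math. Operationsforsch. Statist., Ser. Optimization 14 (1983), 3–21.
3. L. Frerick, L. Loosveldt, J. Wengenroth. *Continuously differentiable functions on compact sets.* arXiv:2003.09681 (2020).
4. Truong Xuan Duc Ha. *Banach spaces of d.c. functions and quasidifferentiable functions.* Acta Math. Vietnamica 13 (1988), No. 2.
5. W. Rudin. Principles of Mathematical Analysis, 3rd ed. McGraw-Hill, New York 1976.
6. A. Shapiro. *On optimality conditions in quasidifferentiable optimization.* SIAM J. Control Optim. 22 (1984), 610–617.
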